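# On the non-maximal solutions of symmetric quantum signal processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost function of symmetric quantum signal processing has many global minima. Wang, Dong and Lin proved that one of them, the maximal solution, is well conditioned when the target $f$ has degree $d$ and $\|f\|_\infty=O(1/d)$. They asked for corresponding estimates at the others. We prove that every global minimum that is not a symmetric copy of the maximal solution has a Hessian eigenvalue at most $300\|f\|_\infty$, and that this order is attained whenever $4\mid d$. For a target $\epsilon f$ with $f$ fixed and $\epsilon\to0$, the sharp exponents depend on the arithmetic of the degree. Let $p$ be the least prime factor of $d$ for odd $d\ge3$, and of $d/2$ for even $d\ge4$. The best such minimum has smallest Hessian eigenvalue of order $\epsilon^{2-2/p}$, and the closest one to a solution for $f=0$ lies at distance of order $\epsilon^{1/p}$. For Chebyshev targets, the eigenvalue bound holds uniformly in $d$ with an arbitrarily small loss in the exponent. We also show that the maximal solution has the largest Hessian determinant among all global minima whenever $\|f\|_\infty<1$.

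## 1 Introduction

Let $d\ge3$ and $n=\lfloor d/2\rfloor$. A *target* is a real polynomial $f$ of degree $d$ and parity $d \bmod 2$ with $\|f\|_\infty:=\max_{[-1,1]}|f|<1$. Symmetric quantum signal processing (QSP) seeks reduced phase factors $\Phi=(\phi_0,\dots,\phi_n)\in\mathbb R^{n+1}$ for which $f$ equals

$$g(x,\Phi):=\operatorname{Re}\langle0|U(x,\Phi)|0\rangle,\qquad U(x,\Phi):=e^{i\phi_0Z}We^{i\phi_1Z}W\cdots We^{i\phi_1Z}We^{i\phi_0Z}.$$

Here $X,Z$ are Pauli matrices and $W=e^{i\arccos(x)X}$ occurs $d$ times. We call such a $\Phi$ a *solution*. The solutions are the global minima of

$$F(\Phi)=\|g(\cdot,\Phi)-f\|_T^2,\qquad \|h\|_T^2:=\frac1{2\pi}\int_0^{2\pi}|h(\cos t)|^2\,dt .$$

By Gauss–Chebyshev quadrature, $F$ is exactly the discrete cost function of [1].

Wang, Dong and Lin [1] singled out a *maximal solution* $\Phi^*$, which for $f=0$ is $\Phi^0=(\pi/4,0,\dots,0)$. Their Theorems 5 and 6 give

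$$\|\Phi^*-\Phi^0\|_2\le\tfrac{\pi}{\sqrt3}\|f\|_\infty\ \text{ if }\|f\|_\infty\le\tfrac12,\qquad \lambda_{\min}(\operatorname{Hess}(\Phi^*))\ge\tfrac14\ \text{ if }\|f\|_\infty\le\tfrac{\sqrt3}{20\pi(n+1)}. \tag{1}$$

The second bound holds on a ball around $\Phi^0$, and it leads to fast convergence of the projected gradient method.

However, $\Phi^0$ is only one point of the set $\mathcal Z:=\{\Phi:g(\cdot,\Phi)=0\}$. Experiments in [1, Section 7.3] show slower convergence from other points of $\mathcal Z$. Extending (1) to the non-maximal solutions is posed as an open problem in [1, Section 1.3].

### 1.1 Main results

We determine how much of (1) survives at the other solutions. Some of them are the maximal solution in disguise, and we set these aside first. Since $g=\frac12\operatorname{tr}U$, the following maps leave $g$ unchanged:

- **(S1)** adding $\pi$ to one $\phi_k$ (or $2\pi$ when $d$ is even and $k=n$);
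- **(S2)** $\Phi\mapsto-\Phi$;
- **(S3)** for even $d$, $\Phi\mapsto(\phi_0+\frac\pi2,\phi_1,\dots,\phi_{n-1},\phi_n+\pi)$;
- **(S4)** for even $d$, $\Phi\mapsto(\frac12\phi_n,\phi_{n-1},\dots,\phi_1,2\phi_0)$.

**Definition 1 (Mixed solution).** A solution for a target, or for $f=0$, is *mixed* if it is not in the orbit of the maximal solution under the group generated by (S1)–(S4).

Modulo the periods (S1), this orbit has two points for odd $d$ and eight for even $d$. Our first result shows that the second estimate in (1) extends to no other solution.

**Theorem 2 (Degree-independent bound).** *For every target $f$, every mixed solution $\Phi$ satisfies*
$$\lambda_{\min}(\operatorname{Hess}(\Phi))\le300\,\|f\|_\infty .$$
*There are absolute constants $c,\epsilon_0>0$ such that, if $4\mid d$ and $0<\epsilon\le\epsilon_0$, the target $\epsilon T_d$ has a mixed solution with $\lambda_{\min}\ge c\epsilon$.*

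Here $T_d$ is the Chebyshev polynomial of the first kind. In the regime of the second estimate in (1), every mixed solution therefore has an eigenvalue of size $O(1/d)$.

When $4\nmid d$, the loss is larger as the target is scaled to zero. Throughout the paper,

$$m:=\begin{cases}d,&d\text{ odd},\\ d/2,&d\text{ even},\end{cases}\qquad p:=\text{the least prime factor of }m .$$

**Theorem 3 (Sharp exponents).** *Fix a real polynomial $f$ of degree $d$ and parity $d\bmod2$. There are $c,C,\epsilon_0>0$, depending on $f$, such that the following hold for the target $\epsilon f$ with $0<\epsilon\le\epsilon_0$.*

1. *Every mixed solution satisfies*
$$\lambda_{\min}(\operatorname{Hess}(\Phi))\le C\epsilon^{2-2/p},\qquad c\,\epsilon^{1/p}\le\operatorname{dist}(\Phi,\mathcal Z)\le C\epsilon^{1/m}.$$
2. *Some mixed solution has $\lambda_{\min}\ge c\,\epsilon^{2-2/p}$ and $\operatorname{dist}(\Phi,\mathcal Z)\le C\epsilon^{1/p}$.*
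3. *Some mixed solution has $\operatorname{dist}(\Phi,\mathcal Z)\ge c\,\epsilon^{1/m}$.*

The experiment in [1, Section 7.3] has $d=6$, so $m=p=3$. There every mixed solution is at distance of exact order $\epsilon^{1/3}$ from $\mathcal Z$, compared with $O(\epsilon)$ for the maximal solution.

Theorem 3 lets $\epsilon_0$ depend on the degree. For Chebyshev targets, the arithmetic effect persists without this restriction.

**Theorem 4 (Chebyshev targets).** *For every real $q>1$ there is a constant $C_q$ with the following property. If $p>q$ and $0<\epsilon<1$, then every mixed solution for $\epsilon T_d$ satisfies $\lambda_{\min}\le C_q\,\epsilon^{2-2/q}$.*

Thus the exponent is exactly $1$ in all degrees divisible by four, while any exponent below $2$ is valid in all sufficiently large prime degrees.

The next result needs no smallness assumption. Write $x=(w+w^{-1})/2$. For odd $d$, let $\zeta=w$ and let the sign $\sigma$ take only the value $+$. For even $d$, let $\zeta=w^2$ and $\sigma\in\{+,-\}$. Then $1-\sigma f$ is a Laurent polynomial in $\zeta$, and its zeros in the open unit disc form a multiset $\mathcal R_\sigma$ of size $m$. Lemma 9 attaches to each solution conjugation-invariant sub-multisets $S_\sigma\subset\mathcal R_\sigma$, which are empty for $\Phi^*$.

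**Theorem 5 (Hessian determinant).** *For every target, $\operatorname{Hess}(\Phi^*)$ is positive definite, and every solution satisfies*
$$\frac{\det\operatorname{Hess}(\Phi)}{\det\operatorname{Hess}(\Phi^*)}=\prod_\sigma\ \prod_{r\in S_\sigma}\ \prod_{r'\in\mathcal R_\sigma\setminus S_\sigma}\left|\frac{r-r'}{1-r\overline{r'}}\right|^2 .$$
*This ratio is at most $1$, and it is less than $1$ exactly when $\Phi$ is mixed.*

Finally, we bound the cost of starting from another point of $\mathcal Z$. Let $f_d$ be the coefficient of $T_d$ in $f$. We consider iterates satisfying, for some $\mu>0$,

$$F(\Phi^{(\ell+1)})\le F(\Phi^{(\ell)})-\mu\|\Phi^{(\ell+1)}-\Phi^{(\ell)}\|_2^2 . \tag{2}$$

The projected gradient method with step $1/L$, run in a closed convex set on which $\nabla F$ is $L$-Lipschitz, satisfies (2) with $\mu=L/2$.

**Corollary 6 (Slow descent from other initial guesses).** *Let $\Phi^{(0)}\in\mathcal Z$ be mixed, let the target be $\epsilon f$, and assume (2). If $F(\Phi^{(\ell)})\le\epsilon^2f_d^2/8$, then*
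$$\ell\ge\frac{\mu|f_d|}{32\,\epsilon\,\|f\|_T^2}.$$
*If also $\epsilon\le\epsilon_0(f)$, then $\ell\ge c(f)\,\mu\,\epsilon^{-2+2/p}$.*

For $f=T_d$, reducing the cost by a factor of four takes at least $\mu/(16\epsilon)$ steps in every degree.

### 1.2 Background and related works

QSP originates in [2] and was developed in [3, 4]. The symmetric optimization problem was proposed in [5], and its global minima were classified in [1].

Later stability results mainly concern the maximal solution. These include the $\ell^1$ theory of [6] and the nonlinear Fourier theory of [7, 8], in which maximality becomes outerness of a complementary polynomial. Ref. [9] proves that layer stripping is stable under outerness, and that the inverse nonlinear Fourier transform is locally Lipschitz but not uniformly continuous. Ref. [10] rules out a uniform $L^2\to\ell^2$ Lipschitz bound over outer data. These negative results exhibit particular bad inputs, whereas Theorem 2 applies to every mixed solution of every target. Non-maximal solutions have also become of practical interest, since other root choices can lower the summed phase of a circuit [11]. We know of no earlier sharp estimates for their Hessians.

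Several of our tools are classical. The product in Section 2.2 is the lattice factorization of two-channel filter banks [12], and Lemma 8 is the layer stripping procedure of [3, 4, 12]. Splitting the QSP product at its center is also basic to [7]. Lemma 10 rests on a Christoffel–Darboux type summation, and Lemma 15 is a determinant familiar from stability theory [13]. Section 5 uses a theorem of Szegő and Helson [14, 15], followed by a cyclotomic argument similar to that of [15, Section 4.5].

### 1.3 Discussion and open questions

The prime $p$ enters through vanishing sums of roots of unity. For a small target, $\mathcal R_\sigma$ is close to a regular $m$-gon of radius of order $\epsilon^{1/m}$, and a mixed solution selects some of its vertices. Good conditioning requires the low-order power sums of the selected vertices to cancel. A regular $(m/p)$-gon achieves the longest run of cancellations.

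We do not know whether a bound like Theorem 4 holds uniformly over all targets of a given norm. Corollary 6 covers only methods obeying (2), and says nothing about Newton-type methods that take long steps. The $d$-dependence of the second estimate in (1) is a separate question from [1], which we do not address.

## 2 Preliminaries

### 2.1 Notation

Let $V_d$ be the space of real polynomials of degree at most $d$ and parity $d\bmod 2$, with the norm $\|\cdot\|_T$. It has dimension $n+1$. Let $J=J(\Phi):\mathbb R^{n+1}\to V_d$ be the derivative of $\Phi\mapsto g(\cdot,\Phi)$. At a solution the residual vanishes, so

$$\operatorname{Hess}(\Phi)=2J^\top J,\qquad\lambda_{\min}=2\min_{\|\eta\|_2=1}\|J\eta\|_T^2\le8. \tag{3}$$

The last inequality follows from $|\partial_{\phi_0}g|\le2$.

Put $z=w^2$ and $\nu=d\bmod2$, and note that $\zeta^m=w^d$. For $h\in V_d$, the function $H_h(\zeta):=\zeta^mh(x)$ is a polynomial in $\zeta$ with $H_h(0)=h_d/2$. By the maximum principle, $|H_h|\le\|h\|_\infty$ on the closed unit disc. We use the matrices

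$$R(\theta)=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix},\qquad\Gamma=R(\pi/2),\qquad\Lambda=\begin{pmatrix}1&0\\0&z\end{pmatrix}.$$

### 2.2 Lattice form of symmetric quantum signal processing

Set $\theta_k=\phi_{n-k}$, with two exceptions: $\theta_n=\phi_0-\pi/4$, and $\theta_0=\phi_n/2$ when $d$ is even. In these coordinates the periods (S1) form the lattice $\pi\mathbb Z^{n+1}$. Define

$$M=R(\theta_0)\Lambda R(\theta_1)\cdots\Lambda R(\theta_n),\qquad v=\begin{pmatrix}a\\ b\end{pmatrix}=Me_1 .$$

Then $a,b$ are real polynomials in $z$ of degree at most $n$. On the unit circle $w^{-n}M\in\mathrm{SU}(2)$. Hence $|a|^2+|b|^2=1$ there, and $Me_2=(-b^\sharp,a^\sharp)^\top$, where $a^\sharp(z)=z^na(1/z)$.

The *spectral factors* of $\Phi$ are

$$A_\sigma(\zeta):=a(z)+\sigma w^\nu b(z).$$

They are real polynomials in $\zeta$ of degree at most $m$, and the map $v\mapsto(A_\sigma)_\sigma$ is a linear isomorphism. We write $A^\sharp(\zeta)=\zeta^mA(1/\zeta)$. As in [1], write $U=gI+iP_{\rm Im}Z+iQ\sin t\,X$, where $w=e^{it}$ and $0\le t\le\pi$.

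**Lemma 7.** *On the unit circle, $g=-2\operatorname{Re}(w^\nu\bar ab)$ and $|A_\sigma|^2=1-\sigma g$. Equivalently,*
$$A_\sigma A_\sigma^\sharp=\zeta^m-\sigma H_g. \tag{4}$$
*Moreover, $P_{\rm Im}-iQ\sin t=w^{-d}(a^2-z^\nu b^2)$.*

*Proof.* Conjugate by a fixed unitary that sends $iZ$ to $\Gamma$ and $X$ to $-Z$. It sends $e^{i\phi Z}$ to $R(\phi)$, $W$ to $w^{-1}\Lambda$, and $U$ to $\widetilde U=gI+P_{\rm Im}\Gamma-iQ\sin t\,Z$. Reversing the order of the factors of $M$ gives $ZM^\top Z$. The symmetry of the phase factors therefore yields

$$w^{-d}(ZM^\top Z)\Lambda^\nu M=R(-\tfrac\pi4)\widetilde UR(-\tfrac\pi4)=P_{\rm Im}I-g\Gamma-iQ\sin t\,Z .$$

The first column on the left is $w^{-d}(a^2-z^\nu b^2,\ ab^\sharp+z^\nu a^\sharp b)^\top$, and its second entry equals $2\operatorname{Re}(w^\nu\bar ab)$. Comparing first columns and expanding $|A_\sigma|^2$ proves the lemma. ∎

Let $v^{(k)}=(a^{(k)},b^{(k)})^\top=R(\theta_k)\Lambda\cdots\Lambda R(\theta_n)e_1$, so that $v^{(0)}=v$.

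**Lemma 8 (Layer stripping).** *Let $v$ be a pair of real polynomials of degree at most $n$, with $|v|=1$ on the unit circle and $v(0)\ne0$. Then $v$ arises from some $\theta$, and $\pm v$ determines $\theta$ modulo $\pi\mathbb Z^{n+1}$. Locally, $\theta$ is an analytic function of the coefficients of $v$.*

*Proof.* The vector $v(0)$ must be parallel to $R(\theta_0)e_1$, which fixes $\theta_0$ modulo $\pi$. The coefficient of $z^n$ in $|v|^2$ is zero, so the coefficient of $z^n$ in $v$ is orthogonal to $v(0)$. Thus

$$v^{(1)}=\Lambda^{-1}R(-\theta_0)v \tag{5}$$

is a polynomial of degree at most $n-1$. It has unit norm on the circle, and $v^{(1)}(0)\ne0$. Repeat until a constant unit vector remains. Each step is locally analytic. ∎

### 2.3 Global minimizers

The following lemma recasts the classification of [1] in terms of spectral factors and identifies the mixed solutions.

**Lemma 9.** *For a target $f$, the solutions modulo (S1) correspond bijectively to the tuples*
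$$A_\sigma=\pm\alpha_\sigma\prod_{r\in S_\sigma}(\zeta-r)\prod_{r\in\mathcal R_\sigma\setminus S_\sigma}(1-r\zeta),\qquad\alpha_\sigma=\frac{\sqrt{1-\sigma f(1)}}{\prod_{r\in\mathcal R_\sigma}(1-r)}, \tag{6}$$
*taken up to a common sign, with each $S_\sigma$ invariant under conjugation. The maximal solution has all $S_\sigma=\emptyset$. A solution is mixed if and only if $\emptyset\neq S_\sigma\neq\mathcal R_\sigma$ for some $\sigma$.*

*At a point of $\mathcal Z$ we have $A_\sigma=\pm\zeta^{j_\sigma}$. The point is mixed if and only if $0<j_\sigma<m$ for some $\sigma$.*

*Proof.* A real polynomial with $|A_\sigma|^2=1-\sigma f$ on the circle takes one zero from each pair $\{r,1/r\}$, and evaluation at $\zeta=1$ fixes its scale. This gives (6). Conversely, (6) determines a vector $v$ with $v(0)\ne0$. It has unit norm on the circle, because $2|v|^2$ equals $|A_+(w)|^2+|A_+(-w)|^2$ for odd $d$ and $|A_+|^2+|A_-|^2$ for even $d$. Lemma 8 now gives the bijection.

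For the maximal solution, [1, Theorem 4] shows that $w^d(P_{\rm Im}-iQ\sin t)$ is a nonzero multiple of $\prod_i(1-r_iw)$, where all $|r_i|<1$. By Lemma 7, this polynomial is $A_+(w)A_+(-w)$ or $A_+A_-$. Hence all $S_\sigma$ are empty.

Substitution in $M$ shows how the symmetries act:

- (S1) changes the sign of $v$.
- (S2) replaces $v$ by $ZMe_2=-(b^\sharp,a^\sharp)^\top$, so $A_\sigma\mapsto-\sigma A_\sigma^\sharp$.
- (S3) replaces $v$ by $\Gamma Me_2=-(a^\sharp,b^\sharp)^\top$, so $A_\sigma\mapsto-A_\sigma^\sharp$.
- (S4) replaces $M$ by $R(\frac\pi4)ZM^\top ZR(-\frac\pi4)$, so $(A_+,A_-)\mapsto(A_+,A_-^\sharp)$.

These generate exactly the independent sign changes and reversals of the factors. Reversal replaces $S_\sigma$ by its complement, which proves the criterion for a target.

If $g=0$, then (4) forces each factor to be a signed monomial. The point $\Phi^0$ has $v=e_1$ and $A_\sigma=1$. The same group action, together with uniqueness in Lemma 8, gives the last assertion. ∎

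## 3 A degree-independent bound

### 3.1 Gradient of a spectral factor

**Lemma 10.** *For every $\Phi$ and every $|\zeta|<1$,*
$$\|\nabla_\Phi A_\sigma(\zeta)\|_2^2\le\frac8{1-|z|^2},\qquad\|\nabla_\Phi A^\sharp_\sigma(\zeta)\|_2^2\le\frac8{1-|z|^2}.$$
*For $|\zeta|=1$, we have $\|\nabla_\Phi A_\sigma(\zeta)\|_2^2\le2(n+1)$.*

*Proof.* It suffices to bound the gradient in $\theta$, whose norm is at least as large. Define row vectors $u_k=(1,\sigma w^\nu)R(\theta_0)\Lambda\cdots\Lambda R(\theta_k)$. For $|z|\le1$ we have $|u_k|\le\sqrt2$ and $|v^{(k)}|\le1$. Also $\partial_{\theta_n}A_\sigma=u_{n,2}$, and for $k<n$,

$$\partial_{\theta_k}A_\sigma=u_k\Gamma\Lambda v^{(k+1)}=u_{k,2}\,a^{(k+1)}-z\,u_{k,1}\,b^{(k+1)}.$$

Each derivative has modulus at most $\sqrt2$, which gives the bound on the circle.

Rotations preserve length, so

$$|u_k|^2-|u_{k+1}|^2=(1-|z|^2)|u_{k,2}|^2,\qquad|v^{(k+1)}|^2-|v^{(k)}|^2=(1-|z|^2)|b^{(k+1)}|^2 .$$

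Summing gives $(1-|z|^2)\sum_{k=0}^n|u_{k,2}|^2\le2$ and $(1-|z|^2)\sum_{k=1}^n|b^{(k)}|^2\le1$. The triangle inequality in $\ell^2$ now proves the bound for $A_\sigma$. The bound for $A_\sigma^\sharp$ follows by (S2). ∎

### 3.2 Proof of the upper bound in Theorem 2

Let $\epsilon=\|f\|_\infty$. By (3) we may assume $\epsilon\le1/32$. By Lemma 9, there is a factor $A=A_\sigma$ such that both $A$ and $A^\sharp$ have a zero in the unit disc. By (4), these zeros lie in the disc $\{|\zeta|^m\le\epsilon\}$, and on that disc $|AA^\sharp|\le2\epsilon$. On the segment joining the two zeros there is therefore a point $\zeta_0$ with

$$|A(\zeta_0)|=|A^\sharp(\zeta_0)|\le\sqrt{2\epsilon}.$$

The corresponding value $z_0$ of $z$ satisfies $|z_0|^{d/2}\le\epsilon$.

Consider the functional $\mathcal E(h)=H_h(\zeta_0)$ on the complexification of $V_d$. Differentiating (4) and applying Lemma 10 gives

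$$\|\mathcal E\circ J\|^2\le\frac{8\,(|A(\zeta_0)|+|A^\sharp(\zeta_0)|)^2}{1-|z_0|^2}\le\frac{64\,\epsilon}{1-|z_0|^2}.$$

The polynomials $\sqrt2\,T_{d-2l}$ with $0\le l\le d/4$ are orthonormal, and $\mathcal E$ takes the values $z_0^l(1+z_0^{d-2l})/\sqrt2$ on them. Hence

$$\|\mathcal E\|^2\ge\frac{(1-\epsilon)^2}2\sum_{0\le l\le d/4}|z_0|^{2l}\ge\frac{(1-\epsilon)^3}{2(1-|z_0|^2)} .$$

Since $J$ is square, $\|\mathcal E\circ J\|^2\ge\frac12\lambda_{\min}\|\mathcal E\|^2$. The factors $1-|z_0|^2$ cancel, and we obtain $\lambda_{\min}\le256\,\epsilon/(1-\epsilon)^3\le300\,\epsilon$. ∎

### 3.3 Proof of sharpness in Theorem 2

Let $d=4N$, $y=z^N$, $\epsilon=2\delta^2/(1+\delta^4)$ and $\alpha=(1+\delta^4)^{-1/2}$, with $\delta>0$ small. The polynomials

$$A_+=\alpha(y-\delta)(1+\delta y),\qquad A_-=\alpha(1+\delta^2y^2)$$

satisfy $|A_\pm|^2=1\mp\epsilon T_d$ on the circle, so they define a mixed solution.

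For $N=1$, Lemma 8 gives angles $\vartheta(\delta)\in\mathbb R^3$ that are continuous at $\vartheta(0)=(-\frac\pi4,\frac\pi4,0)$. For general $N$, take $(\theta_0,\theta_N,\theta_{2N})=\vartheta(\delta)$ and set the other angles to zero. Let $B$ be the derivative of $A_+$ in a direction $\eta$ of $\theta$-space. In this proof, norms of polynomials are $L^2$ norms on the circle.

We first bound $B$ from below. At $\delta=0$, the identity $(1,1)R(-\frac\pi4)=(0,\sqrt2)$ gives $\partial_{\theta_k}A_+=z^k$ for all $k$. Thus $\|B\|=\|\eta\|_2$ at $\delta=0$.

For general $\delta$, each of the index blocks $[0,N]$ and $(N,2N]$ contributes to $B$ a term

$$(1,1)\,U_1\Big(\sum_s\eta'_s\Lambda^s\Gamma\Lambda^{N-s}\Big)U_2\,e_1,\qquad\Lambda^s\Gamma\Lambda^{N-s}=\begin{pmatrix}0&-z^{N-s}\\ z^s&0\end{pmatrix}.$$

Here $\eta'$ is that block of $\eta$, and $U_1,U_2$ are products of a bounded number of the unitaries $R(\vartheta_i)$ and $\Lambda^N$. The entries of the middle sum have norm at most $\|\eta\|_2$. So $B$ differs from its value at $\delta=0$ by at most $C|\vartheta(\delta)-\vartheta(0)|\,\|\eta\|_2$, with $C$ absolute. Hence $\|B\|\ge\frac12\|\eta\|_2$ for $\delta$ below an absolute constant.

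By (4), the derivative of $g$ in the direction $\eta$ has the same norm as

$$G:=BA_+^\sharp+A_+B^\sharp=\alpha(1-\delta^2)\,y\,(B+B^\sharp)+\alpha\delta(1-y^2)(B-B^\sharp).$$

The coefficients of $1,z,\dots,z^{N-1}$ in $G$ are $\alpha\delta$ times those of $B-B^\sharp$. The coefficients of $B-B^\sharp$ are antisymmetric about $z^N$. Therefore

$$\alpha\delta\|B-B^\sharp\|\le\sqrt2\,\|G\|,\qquad\text{and then}\qquad\alpha(1-\delta^2)\|B+B^\sharp\|\le(1+2\sqrt2)\|G\|.$$

It follows that $\|G\|\ge c\delta\|\eta\|_2$. Passing from $\theta$ to $\Phi$ changes lengths by at most a factor of two, so $\lambda_{\min}\ge c'\delta^2\ge c'\epsilon/2$. ∎

## 4 Small targets of fixed degree

In this section constants may depend on $f$. We first write every solution as an analytic function of $\epsilon^{1/m}$. A power sum of zeros then shows how fast a mixed solution must move as $\epsilon$ varies. Finally, we construct a solution that is analytic in $\epsilon^{1/p}$ and whose limit does not depend on $f$.

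### 4.1 Branches of solutions

Put $\rho=\epsilon^{1/m}$ and $H=\operatorname{sgn}(f_d)H_f$, so that $H(0)>0$. Let $\chi$ be the local inverse at $0$ of $\zeta\mapsto\zeta H(\zeta)^{-1/m}$. It is jointly analytic in its argument and in $f$. It has real Taylor coefficients, and $\chi'(0)=\gamma:=H(0)^{1/m}$.

Solving $\zeta^m=\sigma\epsilon H_f(\zeta)$ shows that, for the target $\epsilon f$ with $\epsilon$ small,

$$\mathcal R_\sigma=\{\chi(\rho\omega):\omega\in\Omega_\sigma\},\qquad\Omega_\sigma=\{\omega:\omega^m=\sigma\operatorname{sgn}f_d\}.$$

We regard $S_\sigma$ as a conjugation-invariant subset of $\Omega_\sigma$. Fixing these subsets and the signs in (6) gives one of finitely many *branches*. On each branch, $A_\sigma$ is analytic in $(\rho,f)$ near $\rho=0$, where it equals $\pm\zeta^{|S_\sigma|}$.

**Lemma 11.** *If $\emptyset\ne S\subsetneq\Omega_\sigma$, then $\sum_{\omega\in S}\omega^k\ne0$ for some $1\le k\le m/p$.*

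*Proof.* After a rotation, $S$ consists of $m$-th roots of unity. Its indicator function is not constant, so Fourier inversion gives a nonzero power sum of some order $0<k<m$. Put $k'=\gcd(k,m)$, and choose $t$ coprime to $m$ with $k\equiv tk'\pmod m$. The Galois automorphism $\omega\mapsto\omega^t$ sends the power sum of order $k'$ to that of order $k$. So the former is also nonzero. Since $k'$ is a proper divisor of $m$, we have $k'\le m/p$. ∎

### 4.2 Proof of Theorem 3, parts 1 and 3

Fix a mixed branch. The vector $v(0)$ is analytic in $\rho$ and is nonzero for small $\rho\ne0$. Write $v(0)=\rho^lu(\rho)$ with $u(0)\ne0$, and choose $\theta_0$ to be an analytic polar angle of $u(\rho)$. By (5), $v^{(1)}$ is again analytic in $\rho$, and its constant term is nonzero for $\rho\neq0$. Induction shows that $\Phi(\rho)$ can be chosen analytic at $\rho=0$. Since $\Phi(0)\in\mathcal Z$, we get $\operatorname{dist}(\Phi,\mathcal Z)\le C\rho$.

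For a polynomial $A$ with no zero on the unit circle, define

$$\pi_k(A)=\frac1{2\pi i}\oint_{|\zeta|=1}\zeta^k\frac{A'(\zeta)}{A(\zeta)}\,d\zeta,\qquad k\ge1.$$

This is the $k$-th power sum of the zeros of $A$ in the disc. It is smooth near each signed monomial and vanishes at it.

Choose $\sigma$ with $\emptyset\ne S_\sigma\ne\Omega_\sigma$, and take $k$ from Lemma 11. Along the branch we have the convergent expansion

$$\pi_k(A_\sigma)=\gamma^k\rho^k\sum_{\omega\in S_\sigma}\omega^k+O(\rho^{k+1}). \tag{7}$$

The map $\Phi\mapsto A_\sigma$ is Lipschitz and sends $\mathcal Z$ to signed monomials. Hence

$$\operatorname{dist}(\Phi,\mathcal Z)\ge c\rho^k\ge c\,\epsilon^{1/p}. \tag{8}$$

Expansion (7) is locally uniform in $f$. So the constant in (8) and the range of $\epsilon$ can be chosen uniformly on compact subsets of $\{f\in V_d:f_d\ne0\}$.

Differentiating (7) gives $\|\Phi'(\rho)\|_2\ge c\rho^{k-1}$. Differentiating $g(\cdot,\Phi(\rho))=\rho^mf$ gives $J\Phi'(\rho)=m\rho^{m-1}f$. By (3),

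$$\lambda_{\min}\le C\rho^{2(m-k)}\le C\epsilon^{2-2/p}.$$

The periods (S1) preserve both the Hessian and $\mathcal Z$, so part 1 follows.

For odd $d$, let $\sigma=+$ and $s=\operatorname{sgn}f_d$. For even $d$, let $\sigma=\operatorname{sgn}f_d$ and $s=1$. In both cases $s^m=s^p=\sigma\operatorname{sgn}f_d$. A branch with $S_\sigma=\{s\}$ is mixed and satisfies (8) with $k=1$. This proves part 3. ∎

### 4.3 Proof of Theorem 3, part 2

Keep $\sigma$ and $s$ as above. Set $j=m/p$ and $\delta=\rho^j=\epsilon^{1/p}$. Take the branch with positive signs in (6) and

$$S_\sigma=\{\omega:\omega^j=s\},\qquad S_{-\sigma}=\emptyset\ \text{ if $d$ is even}.$$

These sets and their complements are invariant under multiplication by $e^{2\pi i/j}$. The factors are therefore unchanged under $\rho\mapsto e^{2\pi i/j}\rho$, and so they are analytic in $(\delta,f)$.

We claim that *$\Phi(\delta,f)$ can be chosen analytic near $\delta=0$, with $\Phi(0,f)$ locally independent of $f$.*

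The claim suffices. It gives $\operatorname{dist}(\Phi,\mathcal Z)\le C\delta$ and $\|\partial_f\Phi\|\le C\delta$. Differentiating $g(\cdot,\Phi(\delta,f))=\delta^pf$ with respect to $f$ gives $J\,\partial_f\Phi=\delta^pI$. Hence $\|J^{-1}\|\le C\delta^{1-p}$, and $\lambda_{\min}\ge c\,\epsilon^{2-2/p}$.

*Even $d$.* At $\delta=0$ the factors are $A_\sigma=\zeta^j$ and $A_{-\sigma}=1$. So $v$ is independent of $f$ there, and $v(0)\ne0$. The claim follows from Lemma 8.

*Odd $d$.* Write $j=2k+1$. At $\delta=0$ we have $v=(0,z^k)^\top$, so Lemma 8 does not apply directly when $k>0$.

The polynomial $H$ is even in $w$, and so is $\xi:=sH^{1/p}$. Near $w=0$, the functions $A_+$ and $w^j-\delta\xi(w)$ have the same zeros. By Weierstrass preparation, $A_+=E\cdot(w^j-\delta\xi)$, where $E$ is analytic in $(w,\delta,f)$ and $E=1$ at $\delta=0$. Write $E=E_0+\delta wE_1$ with $E_0,E_1$ analytic and even in $w$. Separating the even and odd parts of $A_+$ gives

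$$a=\delta\,(z^{k+1}E_1-\xi E_0),\qquad b=z^kE_0-\delta^2\xi E_1 .$$

Since $\xi(0)\neq0$, it follows that for small $\delta\ne0$,

$$b/a\equiv\delta E_1/E_0\pmod{z^k}. \tag{9}$$

By (5), the ratios $\beta_i=b^{(i)}/a^{(i)}$ obey

$$\tan\theta_i=\beta_i(0),\qquad\beta_{i+1}=\frac1z\,\frac{\beta_i-\beta_i(0)}{1+\beta_i(0)\beta_i}.$$

Thus $\theta_0,\dots,\theta_{k-1}$ can be taken to be analytic functions of the first $k$ Taylor coefficients of $b/a$, vanishing when these coefficients vanish. By (9), these angles are analytic in $(\delta,f)$ and are zero at $\delta=0$.

Applying (5) $k$ times shows that $v^{(k)}$ is analytic in $(\delta,f)$ and equals $(0,1)^\top$ at $\delta=0$. Lemma 8, applied to $v^{(k)}$, handles the remaining angles and proves the claim. ∎

### 4.4 Proof of Corollary 6

Let $D=\|\Phi^{(\ell)}-\Phi^{(0)}\|_2$. By (2) and the Cauchy–Schwarz inequality,

$$D^2\le\ell F(\Phi^{(0)})/\mu=\ell\epsilon^2\|f\|_T^2/\mu. \tag{10}$$

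Write $g(\cdot,\Phi^{(\ell)})=\epsilon\tilde f$. By assumption, $\tilde f$ lies in the compact set $\{\|\tilde f-f\|_T^2\le f_d^2/8\}$, on which $|\tilde f_d|\ge|f_d|/2$.

At $\Phi^{(0)}$, some factor has $A_\sigma(0)=A_\sigma^\sharp(0)=0$. Lemma 10 bounds both values at $\Phi^{(\ell)}$ by $\sqrt8D$. Evaluating (4) at $\zeta=0$ gives $\epsilon|\tilde f_d|/2\le8D^2$. Hence $D^2\ge\epsilon|f_d|/32$, and (10) yields the first bound.

Now let $\epsilon$ be small. If $\Phi^{(\ell)}$ is a mixed solution for $\epsilon\tilde f$, the uniform version of (8) gives $D\ge c\,\epsilon^{1/p}$. Otherwise each of its factors is close to $\pm1$ or $\pm\zeta^m$, while a factor of $\Phi^{(0)}$ is $\pm\zeta^j$ with $0<j<m$. In that case $D\ge c$. In both cases (10) yields the second bound. ∎

## 5 Chebyshev targets of arbitrary degree

For large $m$, a nonzero sum of roots of unity can be very small, so Lemma 11 is not enough. We replace it by a rigidity theorem. The *spectrum* of a bounded sequence on $\mathbb Z$ is the set of unimodular $\lambda$ for which $(\lambda^l)_{l}$ lies in the weak-* closed span of the translates of the sequence.

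**Theorem 12 (Szegő–Helson [14]; see [15, Section 2.4 and Theorem 4]).** *A sequence on $\mathbb Z$ that takes finitely many values, and whose spectrum is not the whole circle, is periodic.*

### 5.1 Local averages of the selected zeros

Let the target be $\epsilon T_d$. Write $\epsilon=2\tau/(1+\tau^2)$ with $0<\tau<1$, and put $\varrho=\tau^{1/m}$. The right side of (4) becomes

$$K(\zeta)=\zeta^m-\tfrac12\sigma\epsilon(1+\zeta^{2m}).$$

Its zeros in the disc are the points $r=\varrho\omega$ with $\omega^m=\sigma$. They satisfy $rK'(r)=\sigma m\tau(1-\epsilon\tau)$. Fix a solution and a factor $A=A_\sigma$, and let $S$ be the set of those $\omega$ for which $A(\varrho\omega)=0$.

**Lemma 13.** *Suppose that $q>1$, $m\ge4q$, $\epsilon\le1/2$, and $J$ is invertible. Put $N=\lfloor m/(4q)\rfloor$ and $D_N(y)=\sum_{l=1}^Ny^l$. For every $\omega_0$ with $\omega_0^m=\sigma$,*
$$\frac1{N^3}\Big|\sum_{\omega\in S}D_N(\omega/\omega_0)^2\,D_N(\omega^2/\omega_0^2)\Big|\le C_q\big(\tau^{1-1/q}\|J^{-1}\|+\tau\big).$$

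*Proof.* Let $h$ lie in the complexification of $V_d$, and let $B$ be the derivative of $A$ in the direction $J^{-1}h$. By (4), $B(r)/A'(r)=-\sigma H_h(r)/K'(r)$ at each zero $r$ of $A$ in the disc. For a polynomial $u$ with $u(0)=0$, the residue theorem gives

$$\frac1{2\pi i}\oint_{|\zeta|=1}u\,\frac BA\,\frac{d\zeta}\zeta=-\frac1{m\tau(1-\epsilon\tau)}\sum_{\omega\in S}u(\varrho\omega)H_h(\varrho\omega).$$

On the circle, $|A|\ge2^{-1/2}$, and Lemma 10 gives $|B|\le2\sqrt m\,\|J^{-1}\|\,\|h\|_T$. Therefore

$$\Big|\sum_{\omega\in S}u(\varrho\omega)H_h(\varrho\omega)\Big|\le3m^{3/2}\tau\,\|J^{-1}\|\,\|u\|_{L^1}\|h\|_T. \tag{11}$$

Choose

$$u(\zeta)=D_N\Big(\frac\zeta{\varrho\omega_0}\Big)^2,\qquad h=\sum_{l=1}^N(\varrho\omega_0)^{-2l}\big(\zeta^{m-2l}+\zeta^{2l-m}\big).$$

This $h$ has the required parity for both odd and even $d$. By Parseval's identity,

$$\|u\|_{L^1}\|h\|_T\le\sqrt2\,N^{3/2}\varrho^{-4N}\le\sqrt2\,N^{3/2}\tau^{-1/q}.$$

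Moreover, $H_h(\varrho\omega)$ differs from $D_N(\omega^2/\omega_0^2)$ by at most $N\tau^2\varrho^{-4N}\le N\tau$. Finally, $\sum_{\omega^m=\sigma}|u(\varrho\omega)|=mN$ and $m\le8qN$. Substituting these estimates in (11) proves the lemma. ∎

### 5.2 Proof of Theorem 4

Suppose that no constant $C_q$ works. Then there is a sequence of degrees with $p>q$, values of $\epsilon$, and mixed solutions along which

$$\epsilon^{1-1/q}\|J^{-1}\|\to0.$$

By (3), $\|J^{-1}\|\ge1/2$, so $\epsilon\to0$. Theorem 3 shows that no degree occurs infinitely often, so $m\to\infty$.

For each solution in the sequence, choose a factor whose set $S$ is nonempty and proper. Define $s_m:\mathbb Z\to\{0,1\}$ by setting $s_m(l)=1$ exactly when $\omega_0e^{2\pi il/m}\in S$. This sequence has period $m$ and is not constant.

Let $N_0=\lfloor q\rfloor!$. Since $p>q$, we have $\gcd(m,N_0)=1$, so $s_m$ does not have period $N_0$. Choose $\omega_0$ so that $s_m(0)\ne s_m(N_0)$. Along a subsequence, $s_m$ converges pointwise to some $s_\infty:\mathbb Z\to\{0,1\}$ with

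$$s_\infty(0)\ne s_\infty(N_0). \tag{12}$$

For $-m/2<l\le m/2$, put $\kappa_m(l)=N^{-3}D_N(y)^2D_N(y^2)$ with $y=e^{2\pi il/m}$. Summing the geometric series shows that $|\kappa_m(l)|\le C_q/(1+l^2)$. By Riemann sums,

$$\kappa_m(l)\to\kappa(l):=\int_0^1e^{2\pi ilt}\beta(t)\,dt .$$

Here $\beta$ is the density of $(Y_1+Y_2+2Y_3)/(4q)$, where the $Y_i$ are independent and uniform on $[0,1]$. It is continuous on $\mathbb R/\mathbb Z$ and positive on $(0,1/q)$, and $\sum_l\kappa(l)e^{-2\pi ilt}=\beta(t)$.

Since $\tau\le\epsilon$, Lemma 13 and dominated convergence give

$$\sum_{l\in\mathbb Z}\kappa(l)\,s_\infty(l+l_0)=0\qquad\text{for every }l_0\in\mathbb Z. \tag{13}$$

So $e^{-2\pi it}$ is outside the spectrum of $s_\infty$ for $0<t<1/q$. By Theorem 12, $s_\infty$ is periodic.

Write $s_\infty(l)=\sum_tc_te^{-2\pi ilt}$ as a finite sum over rational $t\in[0,1)$. Equation (13) gives $c_t=0$ for $0<t<1/q$. The sequence $s_\infty$ takes rational values, so for a nonzero fraction $t=i/k$ in lowest terms, $c_t$ is a Galois conjugate of $c_{1/k}$. Hence $c_t\ne0$ forces $k\le q$. It follows that $s_\infty$ has period $N_0$, contradicting (12). ∎

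## 6 The Hessian determinant

For a polynomial $A$ of degree at most $m$, let $\Delta(A)$ be the Jacobian determinant of the map from the coefficients of $A$ to the coefficients of $\zeta^0,\dots,\zeta^m$ in $A(\zeta)A(1/\zeta)$.

**Lemma 14.** *There is a constant $c_d>0$ such that $|\det J(\Phi)|=c_d\prod_\sigma|\Delta(A_\sigma)|$ for all $\Phi$.*

*Proof.* Let $v=(a,b)^\top$ be an arbitrary pair of real polynomials of degree at most $n$. Define $g(v)=-2\operatorname{Re}(w^\nu\bar ab)\in V_d$, and let $\mathbf c(v)$ list the coefficients of $z^0,\dots,z^n$ in $|v|^2$ on the circle. Then $|A_\sigma|^2=|v|^2-\sigma g(v)$. Both $v\mapsto(A_\sigma)_\sigma$ and $(\mathbf c,g)\mapsto(|A_\sigma|^2)_\sigma$ are fixed linear isomorphisms. Thus $|\det\partial(\mathbf c,g)/\partial v|$ is a constant multiple of $\prod_\sigma|\Delta(A_\sigma)|$. It remains to show that, at $v=Me_1$,

$$\Big|\det\frac{\partial(\mathbf c,g)}{\partial v}\Big|=2\,\Big|\det\frac{\partial g}{\partial\theta}\Big|. \tag{14}$$

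Introduce transverse coordinates $s=(s_0,\dots,s_n)$ by

$$v^{(n)}=s_0R(\theta_n)e_1,\qquad v^{(k)}=R(\theta_k)\big(\Lambda v^{(k+1)}+s_{n-k}z^{n-k}e_1\big),\qquad v=v^{(0)}.$$

The original parameterization is $s=(1,0,\dots,0)$, and we evaluate all derivatives there.

In the bracket, $v^{(k+1)}$ and $s_{n-k}$ supply every coefficient except the constant term of the second component. The derivative in $\theta_k$ contributes $a^{(k+1)}(0)$ to that coefficient. Multiplying over $k$ gives

$$\Big|\det\frac{\partial v}{\partial(s,\theta)}\Big|=\Pi:=\prod_{k=1}^n|a^{(k)}(0)| .$$

Next, $\partial\mathbf c/\partial\theta=0$ and $\partial_{s_0}|v|^2=2$. For $l\ge1$,

$$\partial_{s_l}|v|^2=2\operatorname{Re}\big(z^l\,\overline{a^{(n-l+1)}}\big).$$

This Laurent polynomial has degree at most $l$, and its coefficient of $z^l$ is $a^{(n-l+1)}(0)$. So $\partial\mathbf c/\partial s$ is triangular, with determinant of modulus $2\Pi$.

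The chain rule now gives (14) with both sides multiplied by $\Pi$. Since $\Pi\ne0$ on a dense set, (14) holds everywhere by continuity. ∎

**Lemma 15.** *If $A=\prod_{i=1}^m(x_i-y_i\zeta)$, then $\Delta(A)=2\prod_{i\le k}(x_ix_k-y_iy_k)$.*

*Proof.* Work over $\mathbb C$. The derivative sends $B$ to $B(\zeta)A(1/\zeta)+A(\zeta)B(1/\zeta)$. If $A(\zeta_0)=A(1/\zeta_0)=0$, every image vanishes at $\zeta_0$, so $\Delta(A)=0$. Hence $\Delta$ is divisible by the distinct irreducible polynomials $x_i\pm y_i$ and $x_ix_k-y_iy_k$ for $i<k$. Both sides of the claimed identity have degree $m+1$ in each pair $(x_i,y_i)$, and both equal $2$ at $A=1$. ∎

*Proof of Theorem 5.* Apply Lemmas 14 and 15 to (6). The scalar $\alpha_\sigma$ does not depend on $S_\sigma$. A zero $r$ contributes $(x,y)=(-r,-1)$ if it is selected, and $(x,y)=(1,r)$ otherwise.

Two zeros $r,r'$ with the same status, including a zero paired with itself, contribute a factor of modulus $|1-rr'|>0$. In particular, $J(\Phi^*)$ is invertible. Two zeros with different status contribute $|r-r'|$ instead. Since $\mathcal R_\sigma\setminus S_\sigma$ is invariant under conjugation, we may replace $r'$ by $\overline{r'}$ in the product of the denominators. Squaring and using (3) gives the formula.

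Every factor in the formula is less than $1$, because $|r|,|r'|<1$. By Lemma 9, the product is empty exactly when $\Phi$ is not mixed. ∎
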